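# Transformers Can Provably Fail to Learn Graph Connectivity, Even with the Right Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Fu, Jia and Sharan showed that an $L$-layer Disentangled Transformer can decide connectivity up to diameter $3^L$. They argued that training finds this algorithm when the data stay within that capacity, and proved it under a condition on the gradient at the limit point. We show that the diameter restriction cannot replace that condition. We keep their model, loss and projected gradient descent, take diameter-filtered Erdős–Rényi graphs on $n$ nodes, and add an $n^{-7/4}$ fraction of correctly labeled graphs of diameter one. From every small initialization, all attention matrices soon become exactly independent of the input. They remain so for time $\exp(n^{1/7})$, and forever if the weight decay is at least $\exp(-n^{1/7})$. Yet for small weight decay every global minimizer is the algorithm. Raising the added fraction to $C/n$ reverses the outcome: every stationary point is the algorithm, even when almost all training graphs are beyond capacity. The order $1/n$ is optimal.

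## 1 Introduction

A network that can express an algorithm need not learn it. Ye et al. (2025) study this gap for graph connectivity. Their Transformer has a local $I$-channel, which computes powers of the adjacency matrix, and a global $J$-channel, which computes degree statistics. They attribute the choice between the channels to the diameters of the training graphs. Their remedy, the *data lever*, is to discard graphs of diameter above $3^L$.

Their guarantee is conditional. Training reaches stationary points, and the $J$-channel vanishes there provided its false-positive penalty outweighs its reward at those same points. The natural strengthening would derive this dominance condition from the data.

> ***Does gradient descent have to find the algorithm when every training graph is within capacity?***

We show that it does not, even though the algorithm is globally optimal.

**Within-capacity data can trap training for exponential time.** We add a few copies of two disjoint cliques to the filtered data. This graph is the standard counterexample to the degree heuristic, so one would expect it to help. Instead, gradient descent sets every graph-dependent attention weight to zero (Theorem 4.3). The trained model cannot even follow a path of length two.

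**Beyond-capacity data can teach the algorithm.** Once the clique fraction exceeds $C/n$, every stationary point is algorithmic, with no diameter filter. Below $c/n$, bad stationary points exist (Theorem 4.5).

**More of the right data can hurt.** Given one two-clique graph and up to $cn$ filtered samples, training succeeds. Given the same graph and $n^{7/4}$ filtered samples, it fails (Corollary 5.1).

## 2 Related Work

The Disentangled Transformer comes from Friedman et al. (2023) and Nichani et al. (2024). Sanford et al. (2024), Merrill and Sabharwal (2025) and Yehudai et al. (2025) study which Transformers can express connectivity. Our setting and the two-channel decomposition are due to Ye et al. (2025). They show that the $I$-channel always helps when the $J$-channel is zero. We analyze how the channels interact when it is not.

Later training results for graph tasks are positive. Yang et al. (2026) prove convergence to the best positive equivariant weights for a looped, row-normalized connectivity model with squared loss. Ma and Sojoudi (2026) prove that curated data teach depth-first search.

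Bad local minima are known in other networks (Swirszcz et al., 2016; Safran and Shamir, 2018), including one-layer Transformers on Markov data (Makkuva et al., 2024). Abbe et al. (2024) prove hardness for a cycle task with little local signal. Here every pair is labeled, and local signal is plentiful. Our plateau is related to gradient starvation (Pezeshki et al., 2021) and to slow weight growth under exponential-tailed losses (Soudry et al., 2018). We borrow two standard tools: Euler's identity for tracking norms, as in Lyu and Li (2020), and Łojasiewicz-type bounds on path length.

## 3 Problem Setup

### 3.1 Task, Model and Training

Everything in this subsection follows Ye et al. (2025, §4 and Appendix C.5).

Let $A$ be the adjacency matrix of an $n$-node graph with self-loops added, and let $d_j=(A\mathbf 1)_j$. Let $R_{ij}=1$ if $i,j$ are connected, and $R_{ij}=0$ otherwise. The diameter is the largest finite distance. Put $D=3^L$. A graph is *within capacity* if its diameter is at most $D$.

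**Definition 3.1 (Disentangled Transformer).** Set $h_0=[I,A]$ and
$$S_\ell=\tfrac1n\operatorname{ReLU}(h_{\ell-1}W_\ell h_{\ell-1}^\top),\qquad h_\ell=[h_{\ell-1},\,S_\ell h_{\ell-1}].$$
The output $Z$ is the sum of the $n\times n$ blocks of $h_L$. The weights are $W_\ell=A_\ell\otimes I+B_\ell\otimes J$, where $J$ is the all-ones matrix and $A_\ell,B_\ell\ge0$. We collect their entries in $\Theta=(a,b)$.

ReLU acts as the identity on these weights. The model is *perfect* on a graph if $Z_{ij}>0\iff R_{ij}=1$.

The loss is cross-entropy with link $\phi(z)=1-(1-\epsilon)e^{-\alpha z}$. After dropping a constant, the risk and objective are
$$\mathcal R=\mathbb E\Big[\alpha\sum_{R_{ij}=0}Z_{ij}-\sum_{R_{ij}=1}\log\phi(Z_{ij})\Big],\qquad \mathcal R_\lambda=\mathcal R+\tfrac\lambda2\|\Theta\|^2 .$$
Training is projected gradient descent, indexed by time $t=0,\eta,2\eta,\dots$:
$$\Theta(t+\eta)=\big[\Theta(t)-\eta\nabla\mathcal R_\lambda(\Theta(t))\big]_+ .\tag{1}$$
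Its fixed points are the *KKT points*.

### 3.2 Data

Let $n$ be even and large, and put $m=n/2$ and $\Delta=n^{1/12}$.

**Assumption 3.2.** Fix $\kappa\in(0,\frac12]$, $K\ge2$, $\alpha\ge1$ and $0<\epsilon\le\kappa^2/4$. The depth satisfies $9\le D\le(\log n)^K$. Under the *base distribution* $\nu$:

1. the expected numbers of connected and of disconnected ordered pairs are each at least $\kappa n^2$;
2. $\mathbb E\sum_jd_j\le n/\kappa$;
3. $\mathbb E(\max_jd_j)^D\le\Delta^D$.

This assumption is in force throughout. Positive constants $c,C$ depend only on $\kappa,K,\alpha,\epsilon$. The following distributions satisfy it (Appendix A):

- $\mathsf{ER}(n,\beta/n)$ for fixed $\beta>1$.
- The same distribution conditioned on being within capacity, when $D\ge C_\beta\log n$. We call it *filtered ER*.
- Two disjoint $m$-node trees of depth at most $13$ and branching at most $\lceil n^{1/13}\rceil$. This graph is within capacity already for $L=3$.

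After halving $\kappa$, half of $\nu$ may also be replaced by disjoint paths of length exactly $D$. So the at-capacity graphs that Ye et al. find important can be abundant.

Let $\mathsf{2Clique}$ be two disjoint $m$-cliques, a graph of diameter one. We train on
$$\mu_q=(1-q)\,\nu+q\,\mathsf{2Clique}.$$

## 4 Theory

### 4.1 Blind and Algorithmic Weights

Put $S_0=A$. The blocks of $h_{\ell-1}$ are $X_p=\prod_{j\in p}S_j$, in decreasing order of $j$, for $p\subseteq\{0,\dots,\ell-1\}$. Weights are thus indexed by triples $e=(\ell,p,p')$. With $x=a/n$ and $\Pi=J/n$,
$$S_\ell=\sum_{p,p'}X_p(x_eI+b_e\Pi)X_{p'}^\top,\qquad Z=(I+S_L)\cdots(I+S_1)(I+A).\tag{2}$$
Let $k(e)=\mathbf 1[0\in p]+\mathbf 1[0\in p']$ count the copies of $A$ that $e$ reads directly.

**Definition 4.1.** An index $e$ is *blind* if $k(e)=0$. The weights are *blind* if they vanish at all other indices. They are *algorithmic* if $b=0$ and every entry of $a$ is positive.

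Algorithmic weights give $\operatorname{supp}Z=\operatorname{supp}A^D$, so they are perfect on every within-capacity graph. Blind weights make $S_1,\dots,S_L$ independent of the graph. Then, for scalars $V\ge1$ and $H\ge0$,
$$Z_{ij}=V(I+A)_{ij}+\tfrac Hn(1+d_j).\tag{3}$$

**Lemma 4.2.** Blind weights have $\mathcal R\ge cn^2$ when $q\le\frac12$. There is a graph of diameter two on which they fail for every decision threshold.

### 4.2 Training Dynamics

**Theorem 4.3 (Exponential lower bound).** There is a constant $C_0$ such that the following holds for all large $n$. Let
$$n^{-9/5}\le q\le n^{-7/4},\qquad 0\le\lambda\le1,\qquad 0<\eta\le n^{-C_0D}.$$
Run (1) on $\mu_q$ from any $\Theta(0)\ge0$ with $\|\Theta(0)\|\le n^{-3}$. Then $\Theta(t)$ is blind whenever
$$t\ge1\quad\text{and}\quad\min(t,1/\lambda)\le\exp(n^{1/7}).$$
In particular, if $\lambda\ge\exp(-n^{1/7})$, it is blind for all $t\ge1$.

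The bound is on elapsed time, so it does not come from the small step size. For fixed depth, the permitted step size is inverse polynomial.

*Sketch of proof.* On $\mathsf{2Clique}$, each factor $A$ multiplies scores by $n/2$. A product containing both $A$ and $\Pi$ therefore creates false positives that cost more than it can gain on $\nu$. The matrix $\Pi$ alone lacks this amplification and is rewarded, so every layer turns on uniform attention.

Once two layers have done so, each graph-dependent weight is multiplied by the uniform attention of another layer. It is then driven to zero, even if it belongs to the $I$-channel. Escape requires $V$ in (3) to become polynomially large. But the reward for increasing $V$ comes from edges and diagonal entries, and it decays like $e^{-V}$. Appendix C gives the full proof. ∎

For $L=1$ the objective is convex, so the trap needs depth. It is also purely a failure of optimization.

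**Theorem 4.4 (The optimum is the algorithm).** Let $q$ be as in Theorem 4.3, let $\nu$ be supported on within-capacity graphs, and let $0<\lambda\le n^{-2}$. Every global minimizer of $\mathcal R_\lambda$ is algorithmic and has $\mathcal R_\lambda\le n^{o(1)}$.

### 4.3 Where the Trap Ends

**Theorem 4.5 (Stationary points).**

1. If $q\ge C/n$ and $\lambda>0$, every KKT point is algorithmic. From $\Theta(0)=0$, with $\eta\lambda<1$, all iterates from step $L$ onward are algorithmic.
2. If $n^{-9/5}\le q\le c/n$ and $\exp(-n^{1/7})\le\lambda\le1$, there is a blind KKT point.
3. If $n^{-9/5}\le q\le c/n$ and $0<\lambda<\exp(-Cqn^3)$, no KKT point is blind.

*Sketch of proof.* Above $C/n$, the cliques penalize $\Pi$ itself, so the $J$-channel is never rewarded. Below $c/n$, the trapping argument still applies from a suitable initialization. Part 3 holds because a small enough $\lambda$ forces $V$ to be large enough to escape. See Appendix D. ∎

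Parts 1 and 2 locate the critical clique fraction up to a constant. Part 3 shows that the "forever" statement of Theorem 4.3 needs a lower bound on $\lambda$ of the form $\exp(-n^{O(1)})$.

## 5 Consequences for the Data Lever

The theorems also apply to empirical distributions.

**Corollary 5.1 (One added graph).** Fix $\beta>1$ and a small enough $\epsilon$, and let $C_\beta\log n\le D\le(\log n)^K$. Train from zero on $N$ independent filtered ER graphs and one copy of $\mathsf{2Clique}$, with $\eta\le n^{-C_0D}$ and $\exp(-n^{1/7})\le\lambda\le1$. With probability $1-o(1)$:

- if $1\le N\le cn$, the model is perfect on all within-capacity graphs from step $L$ onward;
- if $N=\lceil n^{7/4}\rceil$, the model is blind for all $t\ge1$.

*Proof.* By Appendix A, the empirical distribution of the $N$ samples satisfies Assumption 3.2 with probability $1-o(1)$. Apply Theorems 4.5 and 4.3 with $q=1/(N+1)$. ∎

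Ye et al. suggest that training succeeds when the fraction of beyond-capacity pairs is below some positive threshold. No such threshold holds across distributions, since in the failing case no connected pair is beyond capacity.

Conversely, take fixed $L$, unfiltered $\mathsf{ER}(n,\beta/n)$ and $q=C/n$. An ER graph has $\Theta(n^2)$ connected pairs, and in expectation only $O(n)$ lie within distance $D$. So almost every training graph is beyond capacity, yet Theorem 4.5 guarantees success.

## 6 Discussion and Conclusion

In the training model of Ye et al., staying within capacity is neither sufficient nor necessary for learning the algorithm. Their conditional theorem is consistent with this, because its dominance condition fails at our limit points. An unconditional version must assume more than a diameter bound, and must distinguish distributions that are $o(1)$ apart in total variation.

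Our results are asymptotic. They concern full-batch projected gradient descent with nonnegative weights, and do not cover the signed weights or AdamW used in the experiments of Ye et al. We make no claim about filtered ER with nothing added. For $n^{-7/4}<q\le c/n$, we prove that the trap exists, but not that small initializations enter it.

## References

- E. Abbe, S. Bengio, A. Lotfi, C. Sandon, O. Saremi. How far can Transformers reason? The globality barrier and inductive scratchpad. NeurIPS, 2024.
- P. Erdős, A. Rényi. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.
- D. Friedman, A. Wettig, D. Chen. Learning Transformer programs. NeurIPS, 2023.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- X. Ma, S. Sojoudi. Transformers provably learn graph search: Training dynamics and the exponential power of depth. arXiv:2611.13594, 2026.
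- A. V. Makkuva et al. Local to global: Learning dynamics and effect of initialization for Transformers. arXiv:2406.03072, 2024.
- W. Merrill, A. Sabharwal. A little depth goes a long way: The expressive power of log-depth Transformers. NeurIPS, 2025.
- E. Nichani, A. Damian, J. D. Lee. How Transformers learn causal structure with gradient descent. ICML, 2024.
- M. Pezeshki et al. Gradient starvation: A learning proclivity in neural networks. NeurIPS, 2021.
- O. Riordan, N. Wormald. The diameter of sparse random graphs. *Combin. Probab. Comput.*, 2010.
- I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.
- C. Sanford et al. Understanding Transformer reasoning capabilities via graph algorithms. NeurIPS, 2024.
- D. Soudry et al. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- G. Swirszcz, W. M. Czarnecki, R. Pascanu. Local minima in training of neural networks. arXiv:1611.06310, 2016.
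- H. Yang, J. Huang, Z. Wang, B. Mirzasoleiman. Learning to extrapolate in depth with looped Transformers. arXiv:2610.14456, 2026.
- Q. Ye, D. Fu, R. Jia, V. Sharan. Transformers provably learn algorithmic solutions for graph connectivity, but only with the right data. arXiv:2510.19753, 2025.
- G. Yehudai et al. Depth-width tradeoffs for Transformers on graph tasks. NeurIPS, 2025.

# Appendix

Put $Q=qn^2$, $\Lambda=\log^2n$ and $e_\ell=(\ell,\emptyset,\emptyset)$. In Appendices B–D we always have $Q\ge n^{1/5}$. There are at most $D^2$ indices. Since $L=O(\log\log n)$, any polylogarithmic quantity raised to the power $O(L)$ is $n^{o(1)}$.

## A Additional Details on the Problem Setup

**The examples satisfy Assumption 3.2.** The trees are immediate. With probability $1-o(1)$, $\mathsf{ER}(n,\beta/n)$ has a component of size $(\zeta+o(1))n$, where $0<\zeta<1$ (Erdős and Rényi, 1960). With probability $1-o(1)$, all its components also have diameter at most $C_\beta\log n$ (Riordan and Wormald, 2010).

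By binomial tail bounds, it has at most $\beta n$ edges and $\max_jd_j\le\Delta/2$, except with probability $\exp(-n^{1/13})=o(n^{-D})$. These facts give the assumption. They survive conditioning on the filter, which accepts with probability $1-o(1)$.

For $N\le n^2$ samples, a union bound gives the edge and degree bounds for all of them. By Markov's inequality, with probability $1-o(1)$ at least half have a component of size $(\zeta+o(1))n$. So the empirical distribution satisfies the assumption too, with $\kappa$ depending only on $\beta$.

**Proof of Lemma 4.2.** In expectation under $\nu$, at most $\kappa n^2/4$ pairs have $d_j>4/\kappa^2$, and at most $n/\kappa$ pairs have $A_{ij}=1$. Hence
$$\mathbb E_\nu\,\#\{(i,j):R_{ij}=1,\ A_{ij}=0,\ d_j\le4/\kappa^2\}\ge\kappa n^2/2.\tag{4}$$
If $H\le n$, these pairs have bounded scores and cost $cn^2$. If $H>n$, the disconnected pairs cost $cn^2$.

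Now take two disjoint $4$-cycles, with all other nodes isolated. By (3), opposite nodes of one cycle get the same score as nodes of different cycles. ∎

## B Details for the Gradient

### B.1 A Scalar Model

For $v\ge0$ indexed by the blind indices, define
$$s_\ell(v)=\sum_{p,p'}v_{(\ell,p,p')}\prod_{j\in p}s_j\prod_{j\in p'}s_j,\qquad F=\prod_{\ell=1}^L(1+s_\ell),\qquad F_{-\ell}=\frac F{1+s_\ell}.$$
By induction, $F$ has degree $(D-1)/2$ and nonnegative coefficients with sum at most $2^D$. In particular, all its derivatives are nonnegative and nondecreasing.

**Lemma B.1.**

1. $\partial_{e_\ell}F\ge F_{-\ell}\ge1$, and $\|\nabla F\|^2\ge F$.
2. $F(v)\le(1+\|v\|_\infty)F_{-\ell}(v)^3$ for every $\ell$.
3. If $v'\le v$, then $\nabla F(v)\ge\min_\ell\frac{F_{-\ell}(v)}{F_{-\ell}(v')}\,\nabla F(v')$ entrywise.
4. Let $M\ge\max(2,\|v\|_\infty,F(v))$ and $\delta=M^{-6L}$. Then $F(v+\delta\mathbf 1)\le F(v)+1$. On the box $[0,v+\frac\delta2\mathbf 1]$, the gradient and Hessian of $F$ have norm at most $8M^{12L}$.

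*Proof.* The identity $\nabla F=\sum_\ell F_{-\ell}\nabla s_\ell$ gives part 3. Together with $F_{-1}F_{-2}\ge F$, it gives part 1.

Let $P_\ell=\prod_{j\le\ell}(1+s_j)$. Then $s_\ell\le\|v\|_\infty P_{\ell-1}^2\le\|v\|_\infty F_{-\ell}^2$, which gives part 2.

For part 4, let $\rho_\ell=P_\ell(v+\delta\mathbf 1)-P_\ell(v)$, so $\rho_0=0$. If $\rho_{\ell-1}\le1$, then $s_\ell$ increases by at most
$$\delta(M+1)^2+M(2M+1)\rho_{\ell-1}\le3M^2(\delta+\rho_{\ell-1}).$$
Thus $\rho_\ell\le M\rho_{\ell-1}+3M^2(M+1)(\delta+\rho_{\ell-1})$, and so $\delta+\rho_\ell\le M^6(\delta+\rho_{\ell-1})$. Induction gives $\rho_L\le1$. Finally, expand $F(v+\delta\mathbf 1)$ about $v+\frac\delta2\mathbf 1$. All Taylor terms are nonnegative, so the linear and quadratic terms are each at most $1$. ∎

### B.2 Words and Their Prices

Expanding (2) gives
$$Z=\sum_w\tau_w\,w\,(I+A),$$
where $w$ ranges over words in the letters $A,\Pi$. Each $\tau_w$ is a polynomial in $(x,b)$ with nonnegative coefficients and degree at most $D$. It does not depend on the graph.

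In each monomial, a factor $x_e$ or $b_e$ supplies $k(e)$ letters $A$, and a factor $b_e$ supplies one letter $\Pi$. Let $k(w)\le D-1$ be the number of letters $A$ in $w$. Call $w$ *mixed* if it contains both letters.

Let $\bar e$ be the blind index obtained by deleting $0$ from $p$ and $p'$. For a vector $v$ on all indices, set $v[\sigma]_f=\sum_{\bar e=f}\sigma^{k(e)}v_e$. Put $u=x+b$. Substituting $\sigma$ for $A$, and $1$ or $0$ for $\Pi$, gives
$$\sum_w\tau_w\sigma^{k(w)}=F(u[\sigma]),\qquad\sum_k\tau_{A^k}\sigma^k=F(x[\sigma]).\tag{5}$$
Define
$$U=F(u[0]),\quad V=F(x[0]),\quad H=U-V,\quad\hat U=F(u[m]),\quad\hat V=F(x[m]).$$
These agree with (3) at blind weights.

Let $\psi=(1-\phi)/\phi$. It is decreasing, and $\psi(z)\le e^{-z}/\epsilon$. The loss gradient in $Z$ is $\Gamma_{ij}=\alpha(1-R_{ij}-R_{ij}\psi(Z_{ij}))$. Define the *price* of $w$ as $\pi(w)=\mathbb E\langle\Gamma,w(I+A)\rangle$. Then
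$$\nabla\mathcal R=\sum_w\pi(w)\nabla\tau_w.\tag{6}$$
Each price is the sum of a base part and a clique part. Every $\pi(A^k)$ is negative, since $A^k(I+A)$ is supported on connected pairs. We write
$$r=-\pi(I),\qquad g=\pi(\Pi)=\frac1n\,\mathbb E\sum_{i,j}(1+d_j)\Gamma_{ij},\qquad g_\pm=\max(\pm g,0).$$

**Lemma B.2.** There is a constant $\gamma>0$ such that the following hold at every $\Theta\ge0$. Here $k=k(w)$.

1. The base part of $\pi(w)$ is at most $Cn\Delta^{k+1}$ in absolute value. Also $\mathbb E_\nu\sum Z_{ij}\le2n\Delta F(u[\Delta])$.
2. The clique part is $m^k\pi_+$ if $w$ contains $\Pi$, and $-m^k\pi_-$ if $w=A^k$ with $k\ge1$. Here $cQ\le\pi_+\le CQ$ and $0<\pi_-\le CQe^{-\hat U/2}$.
3. If $w$ is mixed, then $cQm^k\le\pi(w)\le CQm^k$.
4. $cQ-Cn\le g\le C(n+Q)$ and $0<r\le C(n+Q)e^{-V}$.
5. If $Q\le\gamma n$ and $\mathbb E_\nu\sum Z_{ij}\le\gamma n^2$, then $g\le-\gamma n$.

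*Proof.* (1) We have $|\Gamma_{ij}|\le\alpha/\epsilon$, and the row sums of $w(I+A)$ are at most $2(\max_jd_j)^{k+1}$. Apply Assumption 3.2(3) and Jensen's inequality.

(2) On $\mathsf{2Clique}$, the matrix $A/m$ is a projection and $A\Pi=\Pi A=m\Pi$. So $w(I+A)$ equals $m^k(m+1)\Pi$ in the first case and $m^k(m+1)A/m$ in the second. Thus
$$\pi_+=q(m+1)\langle\Gamma,\Pi\rangle,\qquad\pi_-=-q(m+1)\langle\Gamma,A/m\rangle.$$
By (5),
$$Z=(m+1)\big[\hat U\,\Pi+\hat V(A/m-\Pi)\big]+V(I-A/m).$$
Hence scores within a clique are at least $(\hat U+\hat V)/2\ge1$. Since $\psi(1)\le1/(e-1)<0.6$, both estimates follow.

(3) For $k\ge1$, the ratio of the base part to the clique part is $O(\Delta^2/Q)=o(1)$.

(4) Use part 2, Assumption 3.2(2), and $Z\ge V(I+A)$.

(5) Since $\psi(0)\ge3/\kappa^2$, there is $z_0>0$ with $\psi(z_0)\ge2/\kappa^2$. If $\gamma\le\kappa z_0/2$, Markov's inequality leaves at least $\kappa n^2/2$ connected pairs with score at most $z_0$, in expectation. The base part of $g$ is therefore at most
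$$(1-q)\,\alpha n\,(1+1/\kappa-2/\kappa)\le-n/2.$$
The clique part is at most $C\gamma n$. Take $\gamma$ small. ∎

We record three consequences of (5), (6) and Lemma B.2.

- A non-blind $b_e$ occurs only in mixed words, so it never increases.
- The base part of $\partial_{x_e}\mathcal R$, and any sub-sum of it over words, has absolute value at most
$$Cn\Delta^{k(e)+1}\,\partial_{\bar e}F(u[\Delta]).\tag{7}$$
- For non-blind $e$, the clique part of $\partial_{x_e}\mathcal R$ is $m^{k(e)}\chi_{\bar e}$, where
$$\chi=\pi_+\big(\nabla F(u[m])-\nabla F(x[m])\big)-\pi_-\nabla F(x[m]).\tag{8}$$

At blind weights we identify $u,x$ with $u[0],x[0]$.

**Lemma B.3 (Uniform attention blocks the $I$-channel).** Suppose $\Theta$ is blind, $U\ge\Lambda$, and $F_{-\ell}(u)\ge(1+n^{-1/40})F_{-\ell}(x)$ for every $\ell$. Then the next iterate is blind.

*Proof.* Let $k=k(e)\ge1$. We already know that $b_e$ stays zero. Every word with $\partial_{x_e}\tau_w\ne0$ has exactly $k$ letters $A$. By (5), this derivative is $\partial_{\bar e}F(x)$ for $w=A^k$, and it sums to $\partial_{\bar e}F(u)-\partial_{\bar e}F(x)$ over mixed words. Lemmas B.1(3) and B.2 give
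$$\partial_{x_e}\mathcal R\ge\partial_{\bar e}F(x)\big[cQm^kn^{-1/40}-Cn\Delta^{k+1}-CQm^ke^{-\Lambda/2}\big].$$
This is nonnegative because $\frac15-\frac1{40}>\frac16$. ∎

## C Details for Training Dynamics

### C.1 Discrete Time

Write $\dot f=(f(t+\eta)-f(t))/\eta$, and read integrals as left Riemann sums. Before projection,
$$\dot b=-\nabla_b\mathcal R-\lambda b,\qquad\dot x=-n^{-2}\nabla_x\mathcal R-\lambda x.$$

The inductions below keep $\|\Theta\|\le n^2$. In that ball, the functions $\mathcal R_\lambda,g,U,V,\hat V,\sqrt U,\sqrt{\hat V}$ and all squared norms have first and second derivatives at most $n^{CD}$. For large $C_0$, we therefore have the following.

- $\mathcal R_\lambda$ decreases by at least $\frac\eta2\|\dot\Theta\|^2$ per step.
- Each listed function changes by at most $n^{-20}$ per step.
- The chain rule holds with error at most $n^{-20}$.
- Between blind iterates, the error is also at most $\mathrm{err}:=n^{-20}(|g|+r+\lambda)$. This is because the blind part of $\nabla\mathcal R_\lambda$ then has norm at most $n^{CD}(|g|+r+\lambda)$.

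For $z\ge0$ we have $z^2-2\eta zh\le[z-\eta h]_+^2\le(z-\eta h)^2$. So for any set $E$ of parameters, with the same errors,
$$\tfrac{d}{dt}\tfrac12\|\Theta_E\|^2=-\sum_w\pi(w)\langle\Theta_E,\nabla_E\tau_w\rangle-\lambda\|\Theta_E\|^2.\tag{9}$$
By Euler's identity, the inner product lies in $[0,D\tau_w]$. It is at least $\tau_w$ if every monomial of $\tau_w$ involves $E$.

We display the errors only in §C.4, Step 2. All earlier phases last less than one unit of time.

### C.2 Uniform Attention Starts to Grow

**Lemma C.1.** In the setting of Theorem 4.3, $b_{e_\ell}(t)\ge\gamma nt/2$ for every $\ell$ and all $t\le t_0:=n^{-1.7}$.

*Proof.* We show by induction that, up to time $t_0$,
$$\|x[m]\|\le\Lambda,\qquad\hat V\le2\Lambda,\qquad\|b[m]\|\le n^{-0.69}.\tag{10}$$
Initially $\|u[m]\|\le C/n$, so (10) holds by Lemma B.1(4) at $v=0$. While (10) holds, the same lemma at $v=x[m]$ gives $\hat U\le2\Lambda+1$. It also bounds the gradient and Hessian of $F$ by $n^{o(1)}$ on $[0,u[m]]$.

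Mixed words have positive price, so a blind $b_e$ grows at speed at most $|g|n^{o(1)}\le n^{1+o(1)}$. The other entries of $b$ do not grow. Thus $\|b[m]\|\le n^{-0.7+o(1)}$.

By (7) and (8),
$$\tfrac d{dt}x[m]=\omega\nabla F(x[m])+\xi,\qquad\omega=n^{-2}(2m^2+m^4)\pi_-\le n^3e^{-\hat V/2},$$
where
$$\|\xi\|\le n^{o(1)}\big(n^2Qn^{-0.69}+n\Delta^3\big)\le n^{1.56+o(1)}.$$
The remainder $\xi$ includes weight decay and the motion of blind entries. It also includes projection: the $\pi_-$ term pushes each entry upward, so projection changes a velocity by no more than the remaining terms. Hence $\int_0^{t_0}\|\xi\|\le n^{-0.1}$.

Now $\frac d{dt}\hat V=\omega\|\nabla F\|^2+\langle\nabla F,\xi\rangle$. The first term is at most $1$ whenever $\hat V\ge\Lambda$, so $\hat V\le\Lambda+1$. By Lemma B.1(1),
$$\int\omega\|\nabla F\|\le\int\frac{\omega\|\nabla F\|^2}{\sqrt{\hat V}}\le2\sqrt{\Lambda+1}+o(1).$$
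Thus $\|x[m]\|\le3\sqrt\Lambda$, which closes the induction.

Lemma B.2(1) and (5) now give $g\le-\gamma n$. Mixed words contribute at most $Qn^{o(1)}$ to $\partial\mathcal R/\partial b_{e_\ell}$. Since $\partial_{e_\ell}F\ge1$, we get $\dot b_{e_\ell}\ge\gamma n/2$. ∎

### C.3 Training Becomes Blind

**Lemma C.2.** In the setting of Theorem 4.3, at some time $t_2<1$ the weights are blind and satisfy
$$\|\Theta\|\le n^{1/50},\qquad\Lambda\le U\le n^{1/50},\qquad\min_\ell b_{e_\ell}\ge n^{-1/50}.\tag{11}$$

*Proof.* Let $t_2$ be the first time at which $U\ge2\Lambda$, or $\|\Theta\|\ge D\Lambda^2$, or $t\ge\Lambda^2/n$.

**Step 1. Bounds up to $t_2$.** We have $\|x\|\le n^{-1+o(1)}$, and the non-blind entries of $b$ are at most $n^{-3}$. So $\|u[\Delta]-u[0]\|\le\Delta^2n^{-1+o(1)}$. Lemma B.1(4) at $u[0]$ gives
$$F(u[\Delta])\le3\Lambda,\qquad\|\nabla F(u[\Delta])\|\le n^{o(1)}.$$
Hence $g\le-\gamma n$, and
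$$\sum_{k\ge1}|\pi(A^k)|\,\tau_{A^k}\le Cn\Delta\big(F(x[\Delta])-V\big)+\pi_-\hat V\le n^{1/4+o(1)}.$$
Applying (9) to all parameters gives
$$\|\Theta\|^2\le n^{-6}+CD\Lambda nt.\tag{12}$$
So the norm condition does not trigger $t_2$.

Let $\mathcal M=\sum_{w\text{ mixed}}\pi(w)\tau_w\ge0$. Applying (9) to the non-blind parameters gives
$$\int_0^t\mathcal M\le n^{-6}+n^{1/4+o(1)}t.$$

**Step 2. Every layer keeps growing.** We claim $b_{e_\ell}(t)\ge\gamma nt/4$ up to $t_2$. Lemma C.1 covers $t\le t_0$. By (9),
$$\tfrac d{dt}\tfrac12b_{e_\ell}^2\ge\tfrac12\gamma n\,b_{e_\ell}-D\mathcal M.$$
If the claim holds before some $t>t_0$, then
$$b_{e_\ell}(t)^2\ge\tfrac18\gamma^2n^2t(t-\eta)-n^{1/4+o(1)}t\ge\tfrac1{16}\gamma^2n^2t^2,$$
because $n^2t\ge n^{0.3}$. This proves the claim. Since $U\ge b_{e_\ell}$, the time $t_2$ is triggered by $U\ge2\Lambda$.

**Step 3. A window in which the cliques give almost no reward.** Let $t_1$ be the earliest time such that $U\ge\Lambda$ throughout $[t_1,t_2]$.

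Lemma B.1(4) gives $F(2^{-6L}\mathbf 1)\le2$, so $\|\Theta(t_1)\|\ge D^{-4}/2$. By (12), $nt_1\ge1/\operatorname{polylog}n$. By Step 2, every $b_{e_\ell}$ is at least $b_*=1/\operatorname{polylog}n$ throughout the window.

In the window, $\hat U\ge U\ge\Lambda$ and $\|u[m]\|_\infty\le n^2$. Lemma B.1(4) therefore gives
$$\pi_-\|\nabla F(x[m])\|\le CQe^{-\hat U/2}\max(n^2,\hat U)^{12L}\le n^{-10}.\tag{13}$$
By (7), (13) and Lemma B.2(4), blind entries of $u$ grow at speed at most $n^{1+o(1)}$. So $\dot U\le n^{1+o(1)}$, and $t_2-t_1\ge n^{-1-o(1)}$.

**Step 4. All non-blind weights reach zero.** Fix $e=(\ell,p,p')$ with $k=k(e)\ge1$, and choose a layer $j\ne\ell$. In (2), take the product of $S_j$ with the $e$-term of $S_\ell$. Replace every remaining $S_i$, $i\ge1$, by its summand $b_{e_i}\Pi$. This exhibits a mixed word with $\partial_{x_e}\tau_w\ge b_*^{2L}=n^{-o(1)}$, and likewise for $b_e$. By Lemma B.2(3), (7) and (13), throughout the window
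$$\partial_{x_e}\mathcal R,\ \partial_{b_e}\mathcal R\ \ge\ Qn^{k-o(1)}-n^{1+o(1)}\Delta^{k+1}-1\ \ge\ Qn^{k-o(1)}.$$
So an entry that reaches zero stays there during the window. Otherwise $b_e$ falls by at least $Qn^{k-1-o(1)}$, and $x_e$ falls by at least $Qn^{k-3-o(1)}$.

Since $b_e\le n^{-3}$, it reaches zero. Since $x_e\le n^{-1+o(1)}$, it reaches zero when $k=2$.

For $k=1$, let $e'$ have $\bar e'=\bar e$ and $k(e')=2$. By (8), the clique parts of the updates of $x_e$ and $x_{e'}/m$ are identical. The map $[\cdot]_+$ is positively homogeneous and $1$-Lipschitz. So (7) gives
$$|x_e-x_{e'}/m|\le2n^{-4}+t_2\,\Delta^2n^{-1+o(1)}.$$
Hence $x_e\le\Delta^2n^{-2+o(1)}$, which is less than the available fall $Qn^{-2-o(1)}$.

Thus $\Theta(t_2)$ is blind, and the bounds above give (11). ∎

### C.4 Training Stays Blind

**Lemma C.3.** Let $n^{1/5}\le Q\le\gamma n$, $0\le\lambda\le1$ and $\eta\le n^{-C_0D}$. Start from blind weights satisfying (11). Then the iterates are blind, with $\|\Theta\|\le n^2$, as long as $\min(t,1/\lambda)\le\exp(n^{1/7})$.

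*Proof.* At blind weights, the blind entries have unprojected velocities
$$\dot b=-g\nabla F(u)-\lambda b,\qquad\dot x=n^{-2}\big[r\nabla F(x)-g(\nabla F(u)-\nabla F(x))\big]-\lambda x.\tag{14}$$
Put $y=\|\nabla F(u)\|$, so $y^2\ge U$. By (3), $\mathbb E_\nu\sum Z_{ij}\le2Un/\kappa$. With $\gamma'=\gamma\kappa/2$, Lemma B.2(5) gives
$$U\le\gamma'n\quad\Longrightarrow\quad g_-\ge\gamma n\ \text{ and }\ \dot U\ge g_-y^2-\lambda DU\ge\tfrac12g_-y^2.\tag{15}$$

**Step 1. Growth until $U>\gamma'n$.** By (15), $U$ increases, this phase lasts $O(\log n/n)$, and
$$\int g_-y\le\int2\dot U/\sqrt U\le C\sqrt n.$$
So $\|b\|\le C\sqrt n$, and each $b_{e_\ell}$ increases. Since $r\le Cg_-$, we also get $\|x\|\le2n^{-49/50}$. Hence $V\le2$ by Lemma B.1(4). For any $j\ne\ell$,
$$\frac{F_{-\ell}(u)}{F_{-\ell}(x)}\ge\frac{1+s_j(u)}{1+s_j(x)}\ge1+\frac{b_{e_j}}2.$$
Lemma B.3 therefore applies inductively at every step of this phase.

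**Step 2. The plateau.** Restart the clock at the end of Step 1, and put $\bar V=n^{1/7}$. Define the discounted sum
$$\mathcal S[f](t)=\sum_{t'<t}\eta\,(1-\eta\lambda)^{(t-t')/\eta-1}f(t').$$
It satisfies $\mathcal S[1]\le\min(t,1/\lambda)$. If $f(0)\ge0$ and $\dot f\le-\lambda f+h$, then $f\le f(0)+\mathcal S[h]$.

We prove by induction that the weights are blind and
$$U\ge\gamma'n/2,\qquad\|u\|\le n^{0.55},\qquad V\le3\bar V,\qquad\mathcal S[\,|g|+r\,]\le n^3.\tag{16}$$
This holds initially. Suppose it holds through the current iterate. We verify it for the next one, where $\mathcal S[\mathrm{err}]\le1$.

*Blindness and the size of $U$.* Lemma B.1(2) gives $F_{-\ell}(u)\ge cn^{0.15}\ge2V\ge2F_{-\ell}(x)$, so Lemma B.3 applies. The lower bound on $U$ persists by (15).

The objective is $O(n^2)$ at the end of Step 1 and does not increase. Disconnected pairs cost at least $cnH$. Hence $cn\le H\le U\le Cn$.

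*The reward for uniform attention.* By (3), $g$ is a nondecreasing function of $H$ and $V$. Since $z|\psi'(z)|\le C$, we have $H\partial_Hg+V\partial_Vg\le Cn$. Therefore $\langle\Theta,\nabla g\rangle\le CDn$.

Since $\mathbb E_\nu\sum Z_{ij}\le Cn^2$, at least $\kappa n^2/2$ connected pairs have bounded scores in expectation. Thus
$$\partial_Hg=\frac\alpha{n^2}\,\mathbb E\sum_{i,j}R_{ij}(1+d_j)^2|\psi'(Z_{ij})|\ge c.$$
If $g<0$, no blind entry is clipped, and (14) gives $\dot g\ge cg_-y^2-C\lambda Dn-\mathrm{err}$. If $g\ge0$, the terms of (14) proportional to $g$ lower it by at most $\eta n^{CD}g\le g$ in one step, and clipping can only raise it. In both cases,
$$\tfrac d{dt}g_-\le-cg_-y^2+C\lambda Dn+\mathrm{err}.$$
Now $cy^2/2\ge\lambda$, $g_-(0)\le Cn$ and $H\le y^2$. It follows that
$$\mathcal S[g_-H]\le\mathcal S[g_-y^2]\le CDn.\tag{17}$$

*The norm of $b$.* By (9),
$$\tfrac d{dt}\tfrac12\|b\|^2\le Dg_-H-g_+H-\lambda\|b\|^2+\mathrm{err}.$$
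With (17), this gives
$$\|b\|^2+\mathcal S[g_+H]\le CD^2n.\tag{18}$$

*The norm of $x$.* We have $\partial_{e_L}F=F_{-L}$ and $F_{-L}(u)-F_{-L}(x)\le H$. So (14) gives
$$\dot x_{e_L}\ge n^{-2}(r-g_+H)-\lambda x_{e_L}.$$
At the next iterate, $x_{e_L}\le V\le3\bar V+1$. By (18), $\mathcal S[r]\le4n^2\bar V$. Together with (17) and (18), this proves the last bound in (16).

Next, (9) gives
$$\tfrac d{dt}\tfrac12\|x\|^2\le n^{-2}D(rV+g_-H)-\lambda\|x\|^2+\mathrm{err}.$$
So $\|x\|^2\le CD\bar V^2$. With (18), we get $\|u\|\le CD\sqrt n\le n^{0.55}$.

*The size of $V$.* Even after projection, $\dot x\le n^{-2}(r\nabla F(x)+g_-\nabla F(u))-\lambda x$. Since $\langle x,\nabla F(x)\rangle\ge V-1$,
$$\dot V\le n^{-2}\big(r\|\nabla F(x)\|^2+g_-y^2\big)-\lambda(V-1)+\mathrm{err}.$$
When $V\ge2\bar V$, Lemma B.2(4) gives $r\|\nabla F(x)\|^2\le n^{CD}e^{-2\bar V}\le e^{-\bar V}$. Summing from the most recent upward crossing of $2\bar V$ yields
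$$V\le2\bar V+1+e^{-\bar V}\mathcal S[1]+n^{-2}\mathcal S[g_-y^2]+1\le2\bar V+4.$$
Here we used $\mathcal S[1]\le e^{\bar V}$, which is the only use of the time horizon. This closes the induction. ∎

**Proof of Theorem 4.3.** Apply Lemma C.2, and then Lemma C.3 from time $t_2$. ∎

## D Details for Stationary Points

**Lemma D.1.** If $\lambda>0$, every KKT point with $g>0$ is algorithmic.

*Proof.* Every word containing $\Pi$ has positive price. So $\nabla_b\mathcal R\ge0$, and the KKT conditions force $b=0$.

Only the words $A^k$ now contribute to $\nabla_a\mathcal R$, and their prices are negative. Suppose the entries of $a$ in all layers below $\ell$ are positive. Then every block $X_p$ of layer $\ell$ is a nonzero polynomial in $A$. So $\partial_{a_e}\mathcal R<0$ for each $e$ in layer $\ell$, which forces $a_e>0$. Induct on $\ell$. ∎

**Proof of Theorem 4.4.** Take $b=0$ and $x=\Lambda\mathbf 1$. Then $\tau_{A^{D-1}}\ge\Lambda$, so connected pairs have score at least $\Lambda$ and all other pairs have score zero. Thus
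$$\min\mathcal R_\lambda\le Cn^2e^{-\Lambda}+\lambda n^2D^2\Lambda^2\le n^{o(1)}.$$
Since $\psi\le-\epsilon^{-1}\log\phi$, a minimizer has $\mathbb E\sum R_{ij}\psi(Z_{ij})\le n^{o(1)}$. Hence $g\ge cn-n^{o(1)}>0$, and Lemma D.1 applies. ∎

**Proof of Theorem 4.5.**

(1) For $q\ge C/n$, Lemma B.2(4) gives $g>0$ at every $\Theta$, so Lemma D.1 applies. From zero initialization, $b$ stays zero. The induction in that lemma shows that the entries of $a$ in layer $\ell$ are positive from step $\ell$ onward.

(2) Start from $a=0$ and $b_{e_\ell}=\Lambda$ for all $\ell$, with all other entries zero. Then $U=(1+\Lambda)^L=n^{o(1)}$, so (11) holds. By Lemma C.3, the iterates are bounded and blind forever. The decrease of the objective gives $\dot\Theta\to0$, so every limit point is a blind KKT point.

(3) Consider a blind KKT point. Either $b=0$, or stationarity of a positive $b_e$ gives $g<0$. In both cases $H\le Cn$, because all scores are at least $2H/n$ and a larger $H$ would make $g>0$.

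In both cases also $\partial\mathcal R/\partial x_{e_L}\le-r$, so $r\le\lambda n^2x_{e_L}\le\lambda n^2V$. Diagonal scores are at most $2(V+H)$, and therefore
$$c\,e^{-2\alpha(V+H)}\le\lambda n^2V.\tag{19}$$

For $e=(L,\{0\},\emptyset)$, the KKT conditions give
$$0\le\partial_{x_e}\mathcal R=\pi(A)F_{-L}(x)+\pi(A\Pi)\big(F_{-L}(u)-F_{-L}(x)\big).$$
Since $F_{-L}(u)/F_{-L}(x)\le U/V$, this implies $|\pi(A)|\le CQnH/V$.

By (4), in expectation at least $\kappa n/2$ nodes $j$ have bounded degree and a node $i$ at distance two. These pairs have bounded scores, so $|\pi(A)|\ge cn$. Thus $V\le CQn$, and (19) gives $\lambda\ge\exp(-CQn)=\exp(-Cqn^3)$. ∎
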